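# Equilibrium Design on a Fixed Arena

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *equilibrium design*, a principal pays integer subsidies to the players of a concurrent mean-payoff game so that some (weak implementation) or every (strong implementation) Nash equilibrium in pure finite-state strategies satisfies a temporal specification. We ask how hard this is when the arena and the specification are fixed, and the only inputs are the weights and the budget, in binary. We show that weak implementation is NP-complete on a single arena with three players and three states, even if the principal only wants an equilibrium to exist. Unless P = NP, neither number can be lowered: the problem is polynomial on every fixed arena with two players or two states. The difficulty lies in dividing the budget, since weak implementation is polynomial on every fixed arena once each player's share is prescribed. Strong implementation is NP-complete already on an arena with two players and three states, and this is again minimal. The optimum weak budget can be approximated within an additive constant on every fixed arena. In contrast, on our two-player arena the optimum strong budget is NP-hard to approximate within a factor $2^{L^{1-\varepsilon}}$, where $L$ is the input length.

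## 1 Introduction

A system of self-interested components can be modelled as a concurrent game, and its likely behaviours as the Nash equilibria of that game. Equilibria may be undesirable, or may not exist. Gutierrez, Najib, Perelli and Wooldridge [1, 2] proposed to repair such games with subsidies. A principal with budget $\beta$ raises the rewards that players collect in chosen states, aiming to make a formula $\varphi$ true in some equilibrium (*Weak Implementation*) or in all of them (*Strong Implementation*). They classify both problems as PSPACE-complete for LTL, and as NP-complete and $\Sigma_2^{\mathsf P}$-complete, respectively, for GR(1).

These classifications combine two tasks: analysing the game, and deciding how to spend the money. All the reductions in [1] let the arena grow with the input. Those for Weak Implementation also set $\beta=0$, so their hardness comes from the first task alone. To isolate the second, we ask:

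> *If the arena and the specification are fixed, is it easy to spend the budget well?*

There is reason to expect so. With $N$ players and $n$ states, the count of subsidy schemes in [1] equals $\binom{\beta+Nn}{Nn}$, which is polynomial in $\beta$. This is exponential in the length of $\beta$, but a scheme consists of only a constant number of integers, and integer linear programs of constant dimension are tractable [8].

The answer is nevertheless negative, and we determine the exact numbers of players and states at which it becomes so. A subsidy raises both a player's payoff and the value of that player's deviations. Through this effect, three players on three states can encode a quadratic congruence in the question of how to divide a budget among them.

For Weak Implementation, we show that this division is the only obstacle. The problem is polynomial when the shares are prescribed, when there are only two shares, or when the principal may overspend by a constant. We also lower the exponent of $\beta$ in the exact algorithm from $Nn$ to $N-2$. For Strong Implementation, even a very large overspend does not help. Table 1 lists the results.

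| | One player, or at most two states | Two players | Three or more players |
|---|---|---|---|
| Weak Implementation | P (Prop. 4) | P (Thm. 7) | NP-complete (Thm. 10) |
| Weak, personal budgets | P (Thm. 6) | P (Thm. 6) | P (Thm. 6) |
| Strong Implementation | P (Prop. 4) | NP-complete (Thm. 12) | NP-complete (Thm. 12) |
| Opt-WI | polynomial (Prop. 4) | polynomial (Thm. 13) | NP-hard, but approximable within an additive constant (Thms. 10, 13) |
| Opt-SI | polynomial (Prop. 4) | NP-hard within $2^{L^{1-\varepsilon}}$ (Thm. 15) | NP-hard within $2^{L^{1-\varepsilon}}$ (Thm. 15) |

**Table 1.** Upper bounds hold for every fixed arena and LTL formula. Lower bounds hold for particular three-state arenas and GR(1) formulae. They persist if one adds unreachable states or players without influence.

## 2 Preliminaries

We use the model of [1].

**Arenas and games.** An *arena* $A$ has players $1,\dots,N$, a finite set $\mathrm{Ac}$ of actions, a set $\mathrm{St}$ of $n$ states labelled by sets of atomic propositions, an initial state $s_0$, and a transition function $\mathsf{tr}:\mathrm{St}\times\mathrm{Ac}^N\to\mathrm{St}$. A *game* adds a weight vector $u_i\in\mathbb Z^{\mathrm{St}}$ for each player. The payoff of player $i$ on a path is the limit inferior of the average of $u_i$ along it. LTL formulae are interpreted on paths as usual.

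**Strategies and equilibria.** Strategies are deterministic finite-state machines that observe action profiles. A strategy profile is a *Nash equilibrium* if no player gains by changing strategy alone. The outcome of a profile is a *lasso*, that is, an ultimately periodic path $\pi=(s_0,\vec a^{\,0}),(s_1,\vec a^{\,1}),\dots$ from the initial state. Write $x(\pi)\in\mathbb Q^{\mathrm{St}}$ for its vector of limiting state frequencies. The payoff of player $i$ is then $x(\pi)\cdot u_i$.

**Punishment values.** Let $\mathsf{pun}_i(s,u_i)$ be the value at $s$ of the zero-sum mean-payoff game in which, in each round, the other players choose their actions and player $i$ replies. Both sides have optimal memoryless strategies [5]. Hence $\mathsf{pun}_i(s,u)$ is a minimum of maxima of linear forms $y\cdot u$, where $y$ belongs to the finite set $Y$ of frequency vectors of simple cycles. This expression depends only on $A$, $i$ and $s$. For a lasso $\pi$, put

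$$\mathrm{Dev}_i(\pi)=\{\mathsf{tr}(s_k,(\vec a^{\,k}_{-i},a)) : k\ge 0,\ a\in \mathrm{Ac}\}.$$

**Theorem 1** ([2, Thm. 4.2], following [3]). *A lasso $\pi$ is the outcome of a Nash equilibrium if and only if $x(\pi)\cdot u_i\ge \mathsf{pun}_i(s,u_i)$ for all players $i$ and all $s\in\mathrm{Dev}_i(\pi)$.*

**Algorithmic tools.** We use three published results.

- *Proximity* [6]. Let $B$ be an integer matrix with $n$ columns whose subdeterminants have absolute value at most $K$. Suppose that the polytope $\{v:Bv\le c\}$ contains an integer point. For every real maximiser of a linear function over this polytope, some maximiser over its integer points lies within $\ell_\infty$-distance $nK$.
- *Quantifier elimination* [7]. For formulae over the reals with a constant number of variables and of polynomials, all of constant degree, quantifiers can be eliminated in time polynomial in the length of the coefficients. If there is one free variable, root isolation then finds an integer solution, or shows that there is none, in polynomial time.
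- *Integer programming* [8]. Integer linear programs of constant dimension can be solved in polynomial time.

## 3 From Arbitrary Arenas to Fixed Arenas

Let $w_1,\dots,w_N$ be the original weights. A *subsidy scheme* is a tuple $\kappa$ of vectors $\kappa_i\in\mathbb N^{\mathrm{St}}$. It produces the game with weights $u_i=w_i+\kappa_i$. The *share* of player $i$ is $|\kappa_i|=\sum_s\kappa_i(s)$, and the *cost* of $\kappa$ is the sum of the shares.

The scheme *weakly implements* $\varphi$ if some equilibrium outcome of the new game satisfies $\varphi$. It *strongly implements* $\varphi$ if, in addition, all of them do.

**Definition 2.** Fix an arena $A$ and an LTL formula $\varphi$. Given weights $w$ and a budget $\beta$ in binary, *Weak* (*Strong*) *Implementation on $(A,\varphi)$* asks:

> Does some scheme of cost at most $\beta$ weakly (strongly) implement $\varphi$?

*Opt-WI* and *Opt-SI* ask for the least such $\beta$. In the variant with *personal budgets*, we are given $b_1,\dots,b_N$ instead of $\beta$, and require $|\kappa_i|\le b_i$ for all $i$.

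Throughout, $L$ is the input length, and a *constant* is a number computable from $A$ and $\varphi$. In all our algorithms, the exponent of $L$ is independent of $A$ and $\varphi$.

We first remove the temporal part of the problem by describing lassos through circulations, as in [1, 3]. A *template* is a tuple $(\Phi,D_1,\dots,D_N)$, where $D_i\subseteq\mathrm{St}$ and $\Phi\subseteq\mathbb R^{\mathrm{St}}$ is defined by finitely many strict or weak rational linear inequalities. The proofs of Lemmas 3, 5 and 8 are in the appendix.

**Lemma 3.** *From $A$ and $\varphi$ one can compute a finite list of templates with the following property. The tuples $(x(\pi),\mathrm{Dev}_1(\pi),\dots,\mathrm{Dev}_N(\pi))$ of lassos $\pi\models\varphi$ are exactly the tuples $(x,D_1,\dots,D_N)$ such that $(\Phi,D_1,\dots,D_N)$ is in the list and $x$ is a rational point of $\Phi$.*

Given a template, put $T_i(u)=\max_{s\in D_i}\mathsf{pun}_i(s,u)$. We say that a vector $v$ *retains* player $i$ at $x$ if

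$$x\cdot(w_i+v)\ \ge\ T_i(w_i+v).$$

By Theorem 1, $\kappa$ weakly implements $\varphi$ if and only if, for some template and some $x\in\Phi$, each $\kappa_i$ retains player $i$ at $x$. For a given scheme this is a rational linear system in $x$. It therefore makes no difference whether $x$ ranges over rational or real points.

**Proposition 4.** *On every fixed $(A,\varphi)$, a given scheme can be tested in polynomial time, so Weak and Strong Implementation are in NP. If $A$ has one player or at most two states, then both problems, as well as Opt-WI and Opt-SI, are solvable in polynomial time.*

*Proof.* To test weak implementation, solve one linear system for each template. A scheme strongly implements $\varphi$ exactly when it weakly implements $\varphi$ but not $\neg\varphi$.

With one player, a lasso is an equilibrium outcome exactly when its period decomposes into simple cycles whose mean is the largest among reachable cycles. This depends only on the signs of $(y-y')\cdot u_1$ for $y,y'\in Y$. With two states $s,s'$, each player's preferences over lassos depend only on the sign of $u_i(s)-u_i(s')$. The case of one state is trivial.

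In each case, constantly many linear sign conditions divide the schemes into classes with identical equilibria. Find a cheapest member of each class by integer programming, and test it. ∎

## 4 Fixed Arenas: Weak Implementation

Once both $x$ and $\kappa$ are unknown, the inequalities above are no longer linear. Our algorithms rest on the fact that each player's subsidy can be described by a single integer parameter.

A *segment* is a map $t\mapsto p+td$ on a real interval $[l,h]$, where $l,h\in\mathbb Z$ and $p,d\in\mathbb Z^{\mathrm{St}}$.

**Lemma 5.** *There is a positive integer $K$, depending only on $A$, with the following property. Given a template, a player $i$, weights $w_i$ and a budget $\beta$, one can compute in polynomial time constantly many segments such that:*

1. *on each segment, $\sum_s d(s)=K$, the vector $p+td$ is nonnegative with sum at most $\beta$, and $T_i(w_i+p+td)$ is an affine function of $t$;*
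2. *if $v\in\mathbb N^{\mathrm{St}}$ has $|v|\le\beta$ and retains $i$ at $x$, then some vector $v'=p+td$ on one of the segments, with $t$ an integer, retains $i$ at $x$ and has $|v'|\le|v|$.*

Note that the segments do not depend on $x$. A *branch* consists of a template and one segment for each player, so there are constantly many branches. For each branch, let $\Psi(t_1,\dots,t_N)$ be the formula

$$\bigwedge_i\, l_i\le t_i\le h_i\quad\wedge\quad \exists x\in\Phi\ \bigwedge_i\ \big(p_i+t_id_i\text{ retains }i\text{ at }x\big).$$

This is a formula over the reals with constantly many variables and polynomials, of degree at most two. An integer solution gives a scheme that weakly implements $\varphi$. Its cost is $c_0+K\sum_i t_i$, where $c_0=\sum_{i,s}p_i(s)$. Conversely, by Lemma 5, every weakly implementing scheme of cost at most $\beta$ can be replaced by an integer solution of some branch without increasing any share.

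For fixed $x$, the inequality of player $i$ is affine in $t_i$ and involves no other $t_j$. If it holds inside an interval, it holds at one of the endpoints. This gives the following principle.

> **(∗)** If $t$ solves $\Psi$ and $t_i\in[l',h']\subseteq[l_i,h_i]$, then $t$ remains a solution after $t_i$ is replaced by a suitable one of $l'$ and $h'$.

**Theorem 6.** *On every fixed $(A,\varphi)$, Weak Implementation with personal budgets is in P.*

*Proof.* Construct the branches with $\beta=\sum_i b_i$. For integer $t_i$, the constraint $|p_i+t_id_i|\le b_i$ is an integer upper bound on $t_i$. Thus, in each branch, we seek an integer solution of $\Psi$ in a box with integer corners. By (∗), it suffices to test the $2^N$ corners. ∎

**Theorem 7.** *On every fixed $(A,\varphi)$ with $N\ge2$ players, Weak Implementation is solvable in time $(\beta+1)^{N-2}L^{O(1)}$. In particular, it is in P for two players.*

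*Proof.* In each branch, enumerate the integer values of $t_3,\dots,t_N$. By Lemma 5(1), there are at most $\beta+1$ values for each. The budget constraint becomes $t_1+t_2\le m$ for some integer $m$.

Apply (∗) to $t_2$ and the interval $[l_2,\min(h_2,m-t_1)]$. If there is an integer solution, there is one with $t_2\in\{l_2,\ h_2,\ m-t_1\}$. Each of these three substitutions turns $\Psi\wedge(t_1+t_2\le m)$ into a formula with the single free variable $t_1$. Quantifier elimination decides whether it has an integer solution. ∎

**Case with three players.** Dividing a budget among three players takes two integers. Manders and Adleman [4] showed that two integer unknowns suffice for NP-hardness, by encoding a knapsack problem in the square roots of a residue. We use the following version of their construction, with a gap parameter added for Section 6.

Given $M$ and $R$, call an integer $\xi$ a *root* if $\xi^2\equiv R^2\pmod M$. Let $\mu$ be the least absolute value of a root.

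**Lemma 8** (after [4]). *Given an instance of Partition of length $\ell$ and an integer $\Gamma\ge1$ in binary, one can compute in polynomial time positive integers $M,R,X$ such that:*

- *$12\mid M$, $\ M^2\le R\le 2M^2$, $\ X\le M/12$, and $1\le\mu\le M/12$;*
- *$\log M=O(\ell(\ell+\log\Gamma))$;*
- *$\mu\le X$ if the instance is positive, and $\mu>\Gamma X$ if it is negative.*

The arena $A_3$ has three players, actions $\{0,1,2,3\}$, and states $s_0,s_1,s_2$. Its transitions are as follows.

- From $s_0$: if all players choose the same $j\in\{0,1\}$, go to $s_j$. Otherwise go to $s_2$.
- From $s_1$: go to $s_0$.
- From $s_2$: if players 1 and 2 both choose 3, stay at $s_2$. Otherwise go to $s_j$, where $j$ is the sum of all the actions modulo 3.

The arena $A_2$, used in Section 5, has the same rules but only players 1 and 2. In both arenas the simple cycles are $(s_0)$, $(s_2)$, $(s_0s_1)$, $(s_0s_2)$ and $(s_0s_2s_1)$. We write vectors as triples, in the order $s_0,s_1,s_2$. Put

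$$z_1=\frac{u_1(s_0)+u_1(s_2)}2,\qquad z_2=\frac{u_2(s_0)+u_2(s_1)+u_2(s_2)}3,\qquad z_3=u_3(s_2).$$

Call the weights *regular* if

- $u_1(s_1)\le u_1(s_2)<u_1(s_0)$;
- $u_2(s_0)<z_2$ and $u_2(s_2)\le z_2$;
- in $A_3$, also $u_3(s_2)<u_3(s_0)$ and $u_3(s_0)+u_3(s_1)\le 2u_3(s_2)$.

Let $g_i(f)=(1-f)u_i(s_0)+fu_i(s_1)-z_i$. For regular weights, $g_1$ and $g_3$ are strictly decreasing and $g_2$ is strictly increasing. Their zeros

$$f_i=\frac{u_i(s_0)-z_i}{u_i(s_0)-u_i(s_1)}$$

are positive, and $f_1\le 1/2$.

**Lemma 9.** *Suppose that the weights are regular.*

1. *The game on $A_3$ has a Nash equilibrium if and only if $f_2\le\min(f_1,f_3)$.*
2. *On $A_2$, we have $f_1=f_2$ if and only if the game has a Nash equilibrium and every equilibrium outcome visits $s_2$ finitely often.*

*Proof.* We first show that the punishment value of player $i$ is $z_i$ at every state. At $s_0$, any player can force a move to $s_2$. At $s_2$, each of players 1 and 2 can reply so as to reach any state, and player 3 can reply so as to stay. So the three players can enforce the cycles $(s_0s_2)$, $(s_0s_2s_1)$ and $(s_2)$, respectively, whose means are $z_1,z_2,z_3$. For the upper bounds, the opponents play as follows.

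- Against player 1, they choose 1 at $s_0$. This excludes the cycle $(s_0)$.
- Against player 2, they choose 0 at $s_0$. This excludes $(s_0s_1)$.
- Against player 3, they choose 1 at $s_0$ and 3 at $s_2$. This leaves only $(s_0s_1)$ and $(s_2)$.

In each case regularity bounds the means of the remaining cycles by $z_i$. By Theorem 1, a lasso with frequencies $x=(x_0,x_1,x_2)$ is an equilibrium outcome exactly when $x\cdot u_i\ge z_i$ for all $i$.

Consider such a lasso. We have $x_2<1$, because $u_1(s_2)<z_1$. With $f=x_1/(x_0+x_1)$,

$$0\le x\cdot u_i-z_i=(1-x_2)\,g_i(f)+x_2\,(u_i(s_2)-z_i).\tag{1}$$

The last term is nonpositive, so $g_i(f)\ge0$ for all $i$. Conversely, every rational $f\in[0,1/2]$ is the frequency of $s_1$ on a lasso built from the cycles $(s_0)$ and $(s_0s_1)$. That lasso is an equilibrium outcome if $g_i(f)\ge0$ for all $i$. This proves part 1. It also shows that the game on $A_2$ has an equilibrium exactly when $f_2\le f_1$.

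For part 2, suppose that an equilibrium outcome visits $s_2$ infinitely often. Since it is a lasso, $x_2>0$. Then (1) gives $g_1(f)>0$, and so $f_2\le f<f_1$.

Conversely, suppose that $f_2<f_1$. Take a lasso as above, with $f$ rational and strictly between them. Both players receive strictly more than $z_i$. This remains true if we insert one traversal of $(s_0s_2)$ after every $m$ periods, for large $m$. The result is an equilibrium outcome that visits $s_2$ infinitely often. ∎

On $A_3$, the subsidy at $s_0$ that makes a player accept a frequency $f$ is a fractional linear function of $f$. The idea of the reduction is to choose three such functions whose sum stays just below the budget over a long interval. The budget then suffices only where all three are almost integers, and their quadratic terms turn this condition into a congruence.

**Theorem 10.** *Weak Implementation on $(A_3,\top)$ is NP-complete.*

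*Proof.* Membership is Proposition 4. For hardness, take $M,R,X$ from Lemma 8 with $\Gamma=1$. Let $r\equiv R^2\pmod M$ with $M^2\le r<2M^2$. Define

$$q=24M^2,\qquad P=12rM,\qquad \beta=2qX,$$
$$S_1=M(q-1)^3-P,\qquad S_2=2Mq^3-2P,\qquad S_3=M(q+1)^3-P.$$

Then $2PM=rq$ and $\beta\le qM/6$. Each $S_i$ is a multiple of 12 and is at least $Mq^3/2$. The weights are

$$
\begin{aligned}
w_1&=\big(M(q-1)^2,\ -S_1/4,\ 0\big),\\
w_2&=\big(-2Mq^2-\beta,\ S_2/3,\ -S_2/3\big),\\
w_3&=\big(M(q+1)^2,\ -S_3/2,\ 0\big).
\end{aligned}
$$

We show that budget $\beta$ suffices to create an equilibrium if and only if $\mu\le X$.

*Step 1: all money goes to $s_0$.* After any scheme of cost at most $\beta$, we have, for $i=1,3$,

$$u_i(s_1)<-2Mq^2,\qquad 0\le u_i(s_2)\le\beta<u_i(s_0)\le 2Mq^2.$$

Also $u_2(s_0),u_2(s_2)\le-2Mq^2<z_2$. Hence the weights are regular and $f_1\le1/4$.

If the scheme creates an equilibrium, Lemma 9 gives an $f\in(0,1/4]$ with $g_i(f)\ge0$ for all $i$. As linear forms in $u_1,u_2,u_3$, the quantities $g_1(f),g_2(f),g_3(f)$ have coefficients

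$$\left(\tfrac12-f,\ f,\ -\tfrac12\right),\qquad \left(\tfrac23-f,\ f-\tfrac13,\ -\tfrac13\right),\qquad (1-f,\ f,\ -1).$$

In each triple the first entry is positive and is the largest. So we may move every player's subsidy to $s_0$, and spend any unused budget there too. It thus suffices to consider schemes that pay $k_i$ to player $i$ at $s_0$, with $k_1+k_2+k_3=\beta$.

*Step 2: two quadratic inequalities.* Put $k=k_1+k_3$ and

$$a_1=M(q-1)^2+k_1,\qquad a_2=2Mq^2+k,\qquad a_3=M(q+1)^2+k_3.$$

The new weights at $s_0$ are $a_1,-a_2,a_3$, and

$$2/f_1=4+S_1/a_1,\qquad 2/f_2=3+S_2/a_2,\qquad 2/f_3=2+S_3/a_3.$$

By Lemma 9, an equilibrium exists exactly when both

$$F_1=S_2a_1-(S_1+a_1)a_2\qquad\text{and}\qquad F_3=S_2a_3-(S_3-a_3)a_2$$

are nonnegative. Introduce the integers $\delta=k_3-k_1$ and $e=k-q\delta$. Expanding, and using $2PM=rq$, gives

$$
\begin{aligned}
F_1&=Mq(q-1)e+rq(2q-1)+P\delta-k_1k,\\
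F_3&=-Mq(q+1)e-rq(2q+1)-P\delta+k_3k.
\end{aligned}\tag{2}
$$

Let $E=2Me+4r-\delta^2$ and $W=2P\delta-2q\delta e-e^2$. Substituting $k=q\delta+e$ yields

$$F_1-F_3=q^2E+W,\qquad F_1+F_3=q(2r-E)+\delta e.$$

Therefore an equilibrium exists exactly when

$$|q^2E+W|\le q(2r-E)+\delta e.\tag{3}$$

*Step 3: within a window, (3) is an equation.* Suppose that

$$1\le\delta\le2X\qquad\text{and}\qquad -3r/M\le e<0.\tag{4}$$

Since $2X\le M/6$, we have

$$0<2P\delta\le rq/6,\qquad 0<-2q\delta e\le rq,\qquad e^2\le18r,\qquad -r/2\le\delta e<0.$$

In particular, $|W|\le7rq/6$. If $E=0$, then (3) holds, because $7rq/6\le2rq-r/2$. If (3) holds, then $(q^2-q)|E|\le|W|+2rq<4rq$. This gives $|E|<4r/(q-1)<1$, so $E=0$. Thus, under (4), an equilibrium exists if and only if $E=0$.

*Step 4: a small root gives a scheme.* Let $\xi$ be a root with $1\le\xi\le X$. The number $j=(\xi^2-r)/M$ is an integer with $-2M<-r/M\le j<0$. Put

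$$k_1=(q-1)\xi+j,\qquad k_3=(q+1)\xi+j,\qquad k_2=\beta-k_1-k_3.$$

All three are nonnegative. Here $\delta=2\xi$ and $e=2j$, so (4) holds and $E=0$. The scheme creates an equilibrium.

*Step 5: a scheme gives a small root.* Suppose that $F_1,F_3\ge0$. From $|\delta|\le k\le qM/6$ we obtain $P|\delta|\le rq^2/12$ and $k_3k\le rq^2/36$. The two lines of (2) now give

$$Mq(q-1)e\ge-\tfrac{25}{12}rq^2,\qquad Mq(q+1)e\le\left(-2+\tfrac1{12}+\tfrac1{36}\right)rq^2.$$

Hence $-3r/M\le e<0$, and in particular $|e|<q$. Since $q\delta=k-e$ and $0\le k\le2qX$, it follows that $1\le\delta\le2X$.

So (4) holds, and Step 3 gives $\delta^2=2Me+4r$. Thus $\delta=2\xi$ for an integer $\xi$ with $1\le\xi\le X$. Since $k\equiv\delta\pmod2$, the integer $e=k-q\delta$ is even. Therefore $\xi^2=M(e/2)+r$, and $\xi$ is a root. ∎

## 5 Fixed Arenas: Strong Implementation

For $\varphi=\top$ the weak and strong problems coincide, so Theorem 10 applies to both. With two players they differ. By Lemma 9(2), requiring a good equilibrium while forbidding bad ones already imposes an exact equation.

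Label $s_2$, and no other state of $A_2$, with a proposition $\mathit{bad}$. Let $\varphi_2$ be the GR(1) formula $\mathbf{GF}\,\mathit{bad}\to\mathbf{GF}\bot$, which says that $s_2$ is visited finitely often. For $M,R$ as in Lemma 8, put $C=\lfloor R^2/M\rfloor$ and

$$w_1=(2M/3,\ 2M/3-R,\ 0),\qquad w_2=(0,\ C,\ R-C).$$

**Lemma 11.** *For these weights, the least cost of a scheme that strongly implements $\varphi_2$ lies between $\mu$ and $3\mu$.*

*Proof.* Write $R^2=MC+r$ with $0\le r<M$. Since $R\ge M^2$, we have $C\ge RM$.

Consider any scheme $\kappa$ of cost at most $M/3$. The new weights are regular, because

$$u_1(s_1)<0\le u_1(s_2)\le M/3<u_1(s_0)\qquad\text{and}\qquad u_2(s_0),\,u_2(s_2)\le M/3<R/3\le z_2.$$

Define

$$\alpha=\kappa_1(s_0)-\kappa_1(s_2),\qquad \xi=\kappa_1(s_0)-\kappa_1(s_1),$$
$$e=\kappa_2(s_0)-\kappa_2(s_1),\qquad \xi'=\kappa_2(s_1)+\kappa_2(s_2)-2\kappa_2(s_0).$$

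Then

$$f_1=\frac{2M/3+\alpha}{2(R+\xi)},\qquad f_2=\frac{R+\xi'}{3(C-e)}.$$

By Lemma 9(2), $\kappa$ strongly implements $\varphi_2$ exactly when $(2M+3\alpha)(C-e)=2(R+\xi)(R+\xi')$, that is, when

$$3\alpha C-2R(\xi+\xi')=2r+2Me+3\alpha e+2\xi\xi'.\tag{5}$$

We have $|\alpha|,|\xi|,|e|\le M/3$ and $|\xi'|\le2M/3$. So the right side of (5) has absolute value less than $2M^2$, and $|2R(\xi+\xi')|\le2RM$. Since $3C>2RM+2M^2$, equation (5) forces $\alpha=0$. Since $2R\ge2M^2$, it then forces $\xi'=-\xi$. Hence (5) is equivalent to

$$\alpha=0,\qquad \xi'=-\xi,\qquad \xi^2=r+Me.\tag{6}$$

If (6) holds, then $\xi$ is a root, and the cost of $\kappa$ is at least $|\xi|\ge\mu$. Schemes of cost above $M/3$ also cost more than $\mu$. This proves the lower bound.

For the upper bound, let $e=(\mu^2-r)/M$. This is an integer with $0\le e\le\mu/12$. The scheme $\kappa_1=(0,\mu,0)$, $\kappa_2=(e,0,\mu+2e)$ costs $2\mu+3e\le3\mu\le M/4$ and satisfies (6). ∎

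**Theorem 12.** *Strong Implementation on $(A_2,\varphi_2)$ is NP-complete.*

*Proof.* Membership is Proposition 4. For hardness, apply Lemma 8 with $\Gamma=3$ and set $\beta=3X$. By Lemma 11, the optimum is at most $3\mu\le\beta$ for positive instances, and at least $\mu>\beta$ for negative ones. ∎

## 6 Optimality and Approximation of Solutions

A principal who cannot compute the optimum budget may be willing to overspend. In this section we ask how much overspending makes the problem tractable.

### 6.1 Approximation in the Weak Domain

If no lasso satisfies $\varphi$, then no budget suffices. Otherwise, the principal can make all players indifferent between all paths, at cost

$$\beta_{\max}=\sum_{i,s}\Big(\max_{s'}w_i(s')-w_i(s)\Big).$$

Every lasso is then an equilibrium outcome. So the optimum, written $\mathrm{opt}$, is at most $\beta_{\max}$.

**Theorem 13.** *Fix $(A,\varphi)$ such that some lasso satisfies $\varphi$, and let $K$ be as in Lemma 5.*

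1. *A weakly implementing scheme of cost at most $\mathrm{opt}+NK$ can be computed in polynomial time.*
2. *Opt-WI has a fully polynomial-time approximation scheme.*
3. *If $N=2$, then Opt-WI can be solved exactly in polynomial time.*

*Proof.* For part 1, consider the following procedure on a budget $\beta$. Use quantifier elimination to look for a branch in which

$$\Psi(t)\ \wedge\ c_0+K\sum_it_i\le\beta$$

has a *real* solution. If there is none, fail. Otherwise, bisect the coordinate intervals at integers, each time keeping a half that contains a solution. This yields a box with integer corners and sides of length at most 1 that contains a real solution. By (∗), one of its corners solves $\Psi$. Return that corner, whose cost is at most $\beta+NK$.

The procedure succeeds whenever $\beta\ge\mathrm{opt}$. Regard it as failing at $-1$. Binary search in $[-1,\beta_{\max}]$ finds a $\beta$ such that the procedure succeeds at $\beta$ and fails at $\beta-1$. Then $\beta\le\mathrm{opt}$, as required.

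For part 2, let $c$ be the cost obtained in part 1. If $c\ge NK(1+1/\varepsilon)$, then $\mathrm{opt}\ge NK/\varepsilon$, and so $c\le(1+\varepsilon)\,\mathrm{opt}$. Otherwise, test all schemes of cost at most $c$. Their number is polynomial in $1/\varepsilon$.

Part 3 follows from Theorem 7 by binary search. ∎

The additive error cannot be made independent of the arena.

**Proposition 14.** *For every $m\ge1$, there is an arena with three states and $3m$ players on which it is NP-hard to approximate Opt-WI for $\varphi=\top$ within an additive error of $m-1$.*

*Proof.* Take $m$ copies of the three players of Theorem 10, with the same weights. Use the rules of $A_3$, where the exception at $s_2$ now applies if all copies of players 1 and 2 choose 3. The computation of punishment values in Lemma 9 applies unchanged to every triple whose weights are regular.

If the instance of Theorem 10 is positive, copying its scheme gives $\mathrm{opt}\le m\beta$. Conversely, suppose that a scheme of cost less than $m(\beta+1)$ creates an equilibrium. Some triple receives at most $\beta$, so its weights are regular, and the outcome satisfies $x\cdot u_i\ge z_i$ for its three members. The same sequence of states is then an equilibrium outcome on $A_3$ under that triple's subsidies. Hence negative instances have $\mathrm{opt}\ge m\beta+m$. ∎

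### 6.2 Approximation in the Strong Domain

Rounding a subsidy can preserve a good equilibrium while also creating a bad one. The next result shows that no other method avoids this problem.

**Theorem 15.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate Opt-SI on $(A_2,\varphi_2)$ within a factor $2^{L^{1-\varepsilon}}$, even on instances whose optimum is finite.*

*Proof.* Fix an integer $k>1/\varepsilon$. Given an instance of Partition of length $\ell$, apply Lemma 8 with $\Gamma=3\cdot2^{\ell^k}$, and build the game of Lemma 11. Its optimum is finite. It is at most $3X$ for positive instances, and exceeds $2^{\ell^k}\cdot3X$ for negative ones. Since $L=O(\ell^{k+1})$ and $(k+1)(1-\varepsilon)<k$, we have $L^{1-\varepsilon}\le\ell^k$ for all large $\ell$. ∎

## 7 Conclusions & Related and Future Work

**Design vs. verification.** Ummels and Wojtczak [3] proved that the constrained existence of pure equilibria in mean-payoff games is NP-complete, and the NP lower bound for Weak Implementation in [1] is derived from their work. On a fixed arena, verification is polynomial. Theorems 10 and 12 therefore exhibit a source of hardness that belongs to design alone. To our knowledge, no earlier hardness result for equilibrium design holds with a bounded number of states.

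**Subsidy schemes vs. other incentives.** Weak and strong implementation were studied for Boolean games in [10]. Later work on concurrent games adds welfare constraints [2], dynamic taxation [11] and reward machines [12]. For games in normal form, implementation by promised payments [13] is NP-hard with two players, whose strategy sets are part of the input [14]. Han et al. [15] give efficient algorithms for installing a prescribed action profile with discrete rewards. In our setting the outcome is not prescribed, and three states already support infinitely many frequencies from which the principal must choose.

**Equilibrium design vs. integer programming.** Lemma 5 describes optimal integer points as rounded affine functions of a parameter, an idea familiar from parametric integer programming [9]. The number-theoretic source of both lower bounds is due to Manders and Adleman [4]. What we add is the encoding of their congruences in three-state games, and the reduction of weak implementation to one integer per player.

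**Future work.** Our hard arenas use simultaneous moves, and we do not know the corresponding thresholds for turn-based arenas. The reduction behind Theorems 12 and 15 uses finite memory, since it needs a recurring state to have positive frequency. The two-player strong problem for arbitrary pure strategies remains open. Finally, the constants in our algorithms are large, and we do not know whether the exponent $N-2$ in Theorem 7 must grow with $N$.

## A Proofs

### Proof of Lemma 3

Form the product of $A$ with a nondeterministic Büchi automaton for $\varphi$, keeping action profiles as edge labels. A lasso of $A$ satisfies $\varphi$ exactly when it is the projection of an accepting lasso of the product.

The *type* of an accepting lasso is the pair $(U,V)$, where $U$ is the set of edges it uses and $V$ is the set it uses infinitely often. The types that occur can be computed, since having a given type is an $\omega$-regular condition. We build one template for each of them.

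The set $U$ determines the sets $D_i=\mathrm{Dev}_i$. Let $\Phi$ consist of the state-frequency vectors induced by circulations on $V$ that have total mass 1 and are positive on every edge of $V$. Fourier–Motzkin elimination describes $\Phi$ by rational linear inequalities. Every lasso of type $(U,V)$ yields a rational point of $\Phi$.

Conversely, a rational point of $\Phi$ is induced by a rational circulation of this kind, because a solvable rational linear system has a rational solution. Clear denominators and read the values as edge multiplicities. Since $V$ is strongly connected, the resulting multigraph has an Euler tour. Take a prefix of some lasso of type $(U,V)$ that uses every edge of $U$ and ends at an endpoint of an edge of $V$. Follow it by the tour, repeated forever. This is an accepting lasso of type $(U,V)$ with the required frequencies. ∎

### Proof of Lemma 5

For each ordering $y_1,\dots,y_m$ of $Y$, consider the cone

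$$\mathcal C=\{u: y_1\cdot u\le\dots\le y_m\cdot u\}.$$

These cones cover $\mathbb R^{\mathrm{St}}$. The function $T_i$ is built from the forms $y\cdot u$ by minima and maxima. On $\mathcal C$ it therefore equals a single such form, determined by the ordering.

For $b\in\mathbb N$, define the polytope

$$\mathcal P(b)=\Big\{v: v\ge0,\ \sum_sv(s)\le b,\ w_i+v\in\mathcal C\Big\}.$$

Clear denominators in the inequalities of $\mathcal C$, and write $\mathcal P(b)=\{v:Bv\le c(b)\}$. The integer matrix $B$ depends only on $A$ and the ordering. The integer vector $c(b)$ depends on $b$ only through the *budget row* $\sum_sv(s)\le b$. Let $K$ be a positive common multiple of all nonzero subdeterminants of all these matrices $B$.

Choose an ordering, a set $I$ of $n$ linearly independent rows of $B$, a residue $j\in\{0,\dots,K-1\}$, and an integer vector $e$ with $\|e\|_\infty\le nK+1$. There are constantly many choices. For integer $t$, consider

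$$\big\lfloor B_I^{-1}c_I(j+Kt)\big\rfloor+e,$$

with rounding applied to each coordinate. Since $KB_I^{-1}$ is an integer matrix, this vector has the form $p+td$ with $p,d$ integral. There are two cases.

- If $I$ contains the budget row, then $\sum_sd(s)=K$. The integers $t$ with $p+td\in\mathcal P(\beta)$ form a bounded interval. If it is nonempty, take its endpoints as $l$ and $h$.
- Otherwise $d=0$. If $p\in\mathcal P(\beta)$, keep this single point as a segment with $l=h=0$, replacing $d$ by any integer vector with sum $K$.

By convexity, every segment lies in $\mathcal P(\beta)$. This gives part 1.

For part 2, let $b=|v|$, and choose an ordering with $w_i+v\in\mathcal C$. Let $T_i(u)=y\cdot u$ on $\mathcal C$. A point $v'\in\mathcal P(b)$ retains $i$ at $x$ exactly when

$$(x-y)\cdot(w_i+v')\ge0.$$

The left side is maximised over $\mathcal P(b)$ at some vertex $B_I^{-1}c_I(b)$. By proximity, it is maximised over the integer points of $\mathcal P(b)$ at some $v'$ within distance $nK$ of that vertex. Since $v$ is one of these integer points, $v'$ retains $i$ at $x$. Moreover, $|v'|\le b$ and $v'\in\mathcal P(\beta)$. So $v'$ occurs, at an integer parameter, on the segment given by this ordering, this $I$, the residue $j=b\bmod K$, and a suitable $e$. ∎

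### Proof of Lemma 8

An instance of Partition consists of positive integers $c_1,\dots,c_m$. It is positive if $\sum_j\epsilon_jc_j=0$ for some signs $\epsilon_j\in\{-1,1\}$.

Let $Q$ be the least power of 6 exceeding $\sum_jc_j$. Let $p_1,\dots,p_m$ be the first $m$ primes greater than 3. Let $h_j$ be the least power of $p_j$ exceeding $2mQ(\Gamma+1)$, and put $H=\prod_jh_j$.

Since $H$ is coprime to $Q$, the congruence $t_jH/h_j\equiv c_j\pmod Q$ has two solutions $t_j\in[1,2Q]$. They differ by $Q$, so one of them is not divisible by $p_j$. Choose it, and put

$$\theta_j=t_jH/h_j,\qquad X=\sum_j\theta_j,\qquad M=Q^2H.$$

By the choice of the $h_j$, we have $(\Gamma+1)X<H$. Also $12\mid M$ and $X\le M/12$, and the bound on $\log M$ is immediate. By the Chinese remainder theorem, choose $R\in[M^2,2M^2]$ with $R\equiv0\pmod Q$ and $R\equiv X\pmod H$.

Modulo $h_j$, the number $\theta_j$ is a unit and all the other $\theta_{j'}$ vanish, so $R\equiv\theta_j$. As $h_j$ is an odd prime power, the square roots of $\theta_j^2$ modulo $h_j$ are exactly $\pm\theta_j$. Hence $\xi$ is a root if and only if

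$$Q\mid\xi\qquad\text{and}\qquad \xi\equiv\sum_j\epsilon_j\theta_j\pmod H\ \text{ for some signs }\epsilon_j.$$

Zero is not a root, and being a root depends only on the residue modulo $QH$. Therefore $1\le\mu\le QH/2\le M/12$.

If $\sum_j\epsilon_jc_j=0$, then $\sum_j\epsilon_j\theta_j$ is divisible by $Q$. It is thus a root, and $\mu\le X$.

Conversely, let $\xi$ be a root with $|\xi|\le\Gamma X$, and take its signs $\epsilon_j$. Then $|\xi-\sum_j\epsilon_j\theta_j|\le(\Gamma+1)X<H$, so $\xi=\sum_j\epsilon_j\theta_j$. It follows that $Q$ divides $\sum_j\epsilon_jc_j$. Since $Q>\sum_jc_j$, this sum is zero, and the instance is positive. ∎
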